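# Approximability of Frequent Tag Tree Patterns of Maximum Tree-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tag tree pattern is an ordered tree with variables that stand for trees. Miyahara et al. proved that it is NP-complete to decide whether a set of trees has a frequent tag tree pattern with at least a given number of vertices. We study how well the maximum size can be approximated in polynomial time. Let $n$ be the size of the largest input tree and let $\varepsilon>0$. First we show that the ratio $n^{1/12-\varepsilon}$ is impossible unless P = NP. Next we show that, for trees of any fixed height $h\ge2$, the ratio $(\log n)^{h-1-\varepsilon}$ is impossible unless NP ⊆ SUBEXP. Both results hold with one edge label and frequency threshold 1. Finally we give algorithms, for all labels and positive thresholds, with ratio $3n^{2/3}$ in general and $O((\log n)^{h-1})$ for fixed height $h$. Thus, if NP ⊄ SUBEXP, the exponent $h-1$ is optimal for every $h\ge2$.

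## 1 Introduction

**Background:** HTML and XML documents are commonly modeled as ordered trees. Miyahara, Suzuki, Shoudai, Uchida, Takahashi and Ueda [12] introduced ordered tag tree patterns to describe the structure that such documents share. A very small pattern matches almost every document, so one would like a frequent pattern that is as large as possible.

**Data mining problems and main results:** Theorem 1 of [12] states that **Frequent Tag Tree Pattern of Maximum Tree-size** is NP-complete. This excludes only exact solutions. We strengthen it to lower bounds on the approximation ratio, and we give algorithms whose ratios have the same form. Below, $n$ is the number of vertices of the largest input tree.

| Input trees | Ratio impossible in polynomial time | Ratio achieved in polynomial time |
|---|---|---|
| Arbitrary | $n^{1/12-\varepsilon}$, unless P = NP (Theorem 1) | $3n^{2/3}$ (Theorem 3) |
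| Height at most $h$, for fixed $h\ge2$ | $(\log n)^{h-1-\varepsilon}$, unless NP ⊆ SUBEXP (Theorem 2) | $O((\log n)^{h-1})$ (Theorem 4) |

Here $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$, where $N$ is the input length. The assumption NP ⊄ SUBEXP implies P ≠ NP and follows from the Exponential Time Hypothesis. Under it, each further level of nesting in the documents costs essentially one factor of $\log n$. For arbitrary trees our bounds do not meet. If P ≠ NP, they place the best exponent of $n$ strictly between 0 and 1.

**Related works:** Later work on these patterns gave polynomial time algorithms for matching and for finding a minimally generalized pattern [15], and enumeration algorithms for richer variables [16]. Kimelfeld and Kolaitis [8] studied the complexity of enumerating maximal frequent subgraphs. Komoto, Kurita and Ono [9] treated trees of bounded height, and obtained hardness for ordered trees of height 2. These works do not address the approximation of the maximum size, and we know of no earlier approximation bound for the problem of [12].

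Hardness within $n^{1-\varepsilon}$ is known for the longest common subsequence of many strings over a large alphabet [7, 17], and for largest common subtrees in the sense of subgraphs [1]. These results do not transfer, because a variable can absorb any label and any path. Indeed, Theorem 3 beats that ratio. Our reductions have to simulate letters by shapes. The closest precedent is the alphabet reduction for common subsequences by Bhangale, Chakraborty and Kumar [3], which replaces letters by mutually dissimilar blocks. Other borrowed ideas are credited where they are used.

**Organization:** Section 2 defines the problem and restates it in terms of tree embeddings. Section 3 proves the hardness results. Section 4 gives the algorithms and proves their correctness.

## 2 Preliminaries

### 2.1 Trees and Embeddings

All trees are rooted and have ordered children. We write $|T|$ for the number of vertices of $T$, $\ell(T)$ for its number of leaves, and $T[v]$ for the subtree rooted at $v$. The *branches* of $v$ are the subtrees rooted at its children, and its *degree* is their number. Height and depth are counted in edges. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The length of a longest common subsequence is denoted by lcs.

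**Definition 1.** An *embedding* of $P$ in $T$ is a map $\varphi$ from the vertices of $P$ to those of $T$ with the following property. If $v$ has children $v_1<\dots<v_k$, then $\varphi(v)$ has children $c_1<\dots<c_k$ with $\varphi(v_i)\in T[c_i]$. We write $P\preceq T$ if there is an embedding, and $P\sqsubseteq T$ if there is one that sends the root to the root.

Both relations are transitive. If $P\preceq T$, then the size, the number of leaves and the height of $P$ are at most those of $T$.

The *uniform tree* $U(d_1,\dots,d_g)$ has height $g$, and all its vertices of depth $i-1$ have degree $d_i\ge1$. For $g=0$ it is a single vertex.

*Example 1.* The trees $U(2,4)$ and $U(4,2)$ have eight leaves each, but a tree that embeds in both has at most four leaves.

### 2.2 Tag Tree Patterns and the Data Mining Problem

We recall the definitions of [12]. A *tag tree pattern* is a tree, which we call its *shape*, in which some edges are *variables* with distinct names. Every other edge carries a tag, a keyword or the wildcard "?".

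A variable between $v$ and its child $v'$ can be replaced by any tree $g$ with at least two vertices and a marked leaf. The root of $g$ is identified with $v$, and the marked leaf with $v'$. The children of the root of $g$ take the place of $v'$ among the children of $v$. A pattern *matches* an edge labeled tree $T$ if replacing all its variables can produce a copy of $T$ with compatible labels. We need only that "?" is compatible with every label.

A pattern is *$\sigma$-frequent* for a set $\mathcal D$ of trees if it matches at least $\sigma|\mathcal D|$ of them.

**Frequent Tag Tree Pattern of Maximum Tree-size (MTS)**
**Input:** A set $\mathcal D$ of edge labeled trees, each with at least two vertices, and a threshold $0<\sigma\le1$.
**Problem:** Find a $\sigma$-frequent tag tree pattern with the maximum number of vertices.

We denote this maximum by opt, so that $\mathrm{opt}\le n$. An algorithm has *ratio* $\rho$ if it always returns a $\sigma$-frequent pattern with at least $\mathrm{opt}/\rho$ vertices.

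**Lemma 1.** *Let $|P|\ge2$. If a pattern of shape $P$ matches $T$, then $P\sqsubseteq T$. If $P\sqsubseteq T$, then the pattern of shape $P$ whose edges are all variables matches $T$. The relation $P\sqsubseteq T$ is decidable in polynomial time.*

*Proof.* Replacing a variable turns it into a downward path with additional subtrees, and preserves the order of children. This gives the first statement.

For the second, take a root-preserving embedding $\varphi$ and move the images of leaves down to leaves of $T$. For each internal vertex $v$ of $P$, with $v_i$ and $c_i$ as in Definition 1, divide the children of $\varphi(v)$ into $k$ intervals such that the $i$th contains $c_i$. Take $\varphi(v)$ with the branches in the $i$th interval, and delete the proper descendants of $\varphi(v_i)$. Substitute this tree, with marked leaf $\varphi(v_i)$ and all labels "?", for the variable between $v$ and $v_i$. The result is a copy of $T$.

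Finally, compute from the leaves upward whether $P[v]\sqsubseteq T[u]$ and whether $P[v]\preceq T[u]$. The first question is decided by assigning each branch of $v$ in turn to the leftmost possible branch of $u$. The second asks whether the first holds for some vertex of $T[u]$. □

Hence opt is the largest size of a tree $P$ such that $P\sqsubseteq T$ for at least $\sigma|\mathcal D|$ trees $T\in\mathcal D$. From now on we ignore edge labels.

## 3 Hardness Results for Approximating the Optimum Pattern

### 3.1 Trees of Arbitrary Height

We first turn a deletion code, obtained by Levenshtein's greedy argument [10], into a family of dissimilar trees.

**Lemma 2.** *Let $M=2^t$ with $t\ge4$, and let $s=M^{11}$. In time polynomial in $M$ one can construct trees $A_1,\dots,A_M$, each with $s$ leaves, fewer than $2s$ vertices and height at most $11t$, such that no tree with at least $s/M$ leaves embeds in two of them.*

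*Proof.* Let $k=11t$. A binary string $x$ of length $k$ that starts with 1 splits into blocks $10^{e_1-1},\dots,10^{e_g-1}$. Put $A(x)=U(2^{e_1},\dots,2^{e_g})$. This tree has the required size, number of leaves and height.

Suppose that $P\preceq A(x)$ and $P\preceq A(y)$. Walk from the root of $P$ to a leaf, always entering a branch with the most leaves. The product of the degrees of the internal vertices on this path is at least $\ell(P)$. In both trees, these vertices are mapped to internal vertices of strictly increasing depth. If one of them is mapped to vertices of degrees $2^e$ and $2^{e'}$, then its own degree is at most $2^{\min(e,e')}$. The corresponding blocks of $x$ and $y$ have a common subsequence of length $\min(e,e')$. Hence $\ell(P)\le2^{\mathrm{lcs}(x,y)}$.

It remains to find $M$ such strings with pairwise lcs below $10t$. Let $S=\sum_{i\le t}\binom ki$. The binary entropy of $1/11$ is below $0.44$, so $S\le2^{0.44k}$. A string of length $k$ has at most $S$ subsequences $z$ of length $10t$. Each $z$ has at most $S$ supersequences of length $k$. Indeed, if we match $z00\cdots$ greedily in a supersequence, at most $t$ positions are skipped, and they determine the supersequence.

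Repeatedly choose a remaining string and discard all strings that share a subsequence of length $10t$ with it. This yields at least $2^{k-1}/S^2\ge2^{1.32t-1}\ge M$ strings. □

**Theorem 1.** *Let $0<\varepsilon<1/12$. Unless P = NP, MTS has no polynomial time algorithm with ratio $n^{1/12-\varepsilon}$, even for $\sigma=1$ and one edge label.*

*Proof.* Zuckerman [17] proved that, for every $\delta>0$, it is NP-hard to approximate a maximum independent set of an $M$-vertex graph within $M^{1-\delta}$. We apply a variant of the reduction of Jiang and Li [7] to the trees of Lemma 2.

Let $G$ be a graph on $[M]$ with independence number $\alpha$. By adding vertices adjacent to all others, we may assume that $M=2^t\ge16$. Let $S_0=12\cdots M$. For $v\in[M]$, let $S_v$ consist of three increasing parts: the non-neighbors $u<v$ of $v$, then $v$, then all vertices other than $v$.

An independent set, in increasing order, is a subsequence of all these strings. Conversely, a common subsequence is increasing because of $S_0$. If it contains $v$, then all its earlier letters are non-neighbors of $v$, because $v$ occurs only once in $S_v$. So its letters form an independent set.

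For $0\le v\le M$, let $T_v$ be a root whose branches are the trees $A_u$, as $u$ runs through $S_v$. Let $\mathcal D=\{T_0,\dots,T_M\}$ and $\sigma=1$. Then $n\le5M^{12}$ and $\mathrm{opt}\ge\alpha s$.

Suppose that $P\sqsubseteq T_v$ for all $v$. The root of $P$ has at most $M$ branches, each of height at most $11t$. Those with fewer than $s/M$ leaves have at most $(11t+1)s$ vertices in total. Every other branch embeds in exactly one $A_u$, and $u$ can be found in polynomial time. These indices form a common subsequence of the strings $S_v$, and hence an independent set $I$. Thus
$$|P|\le1+(11t+1)s+2s|I|\le(11t+4)\,s\max(|I|,1).$$
An algorithm with ratio $n^{1/12-\varepsilon}$ would therefore approximate $\alpha$ within $O(M^{1-12\varepsilon}\log M)$. □

### 3.2 Dissimilar Trees of Fixed Height

We next construct trees of height $h$ whose dissimilarity improves at each of $h-1$ levels. We start from strings. Strings that oscillate at different frequencies are due to Bukh and Ma [5], and were concatenated with outer codes in [4].

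**Lemma 3.** *Let $p$ be prime, $q=p^2$ and $1\le D<p$. In time $q^{O(q)}$ one can construct $p^D$ strings of length $n_0=pq^{q+1}$ over $q$ letters with pairwise lcs at most $(2D^2+4)n_0/q$.*

*Proof.* The alphabet is $\mathbb F_p^2$, where $\mathbb F_p=\{0,\dots,p-1\}$. The strings are indexed by the polynomials $f$ over $\mathbb F_p$ of degree at most $D$ with $f(0)=0$.

For $y\in\mathbb F_p$, *row* $y$ of $f$ lists the letters $(x,f(x)+y)$ in order of $x$. The concatenation of the $p$ rows contains each letter once. For $0\le e<q$, replace each letter of this concatenation by $q^e$ copies, and repeat the result $q^{q-e}$ times. This is the *segment* $Y(f,e)$, of length $\lambda=q^{q+1}$. Let $X_f$ be the concatenation of the segments $Y(f,px+f(x))$ for $x=0,\dots,p-1$, where $px+f(x)$ is computed in the integers.

If two strings are each cut into $k$ intervals, then the matched pairs of a common subsequence lie in at most $2k$ pairs of intervals. We use this fact twice. Let $f\ne f'$.

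*Claim 1. If $e\ne e'$, then $\mathrm{lcs}(Y(f,e),Y(f',e'))\le2\lambda/q$.*

Say $e<e'$. The second segment consists of $\lambda/q^{e'}$ constant blocks, which are matched into disjoint intervals of the first. An interval of length $w$ in the first segment contains any one letter at most $w/q+q^e$ times. The total is at most $\lambda/q+\lambda q^{e-e'}$.

*Claim 2. $\mathrm{lcs}(Y(f,e),Y(f',e))\le2D\lambda/p$.*

Each segment consists of $\lambda/(pq^e)$ expanded rows. Since $f-f'$ is nonconstant, a row of $f$ and a row of $f'$ share at most $D$ letters. So each pair of expanded rows contributes at most $Dq^e$, which proves the claim.

A common subsequence of $X_f$ and $X_{f'}$ uses at most $2p$ pairs of segments. At most $D$ pairs have the same parameter $e$, since this requires the same $x$ and $f(x)=f'(x)$. Its length is therefore at most $4p\lambda/q+2D^2\lambda/p=(2D^2+4)n_0/q$. □

**Lemma 4.** *Fix $h\ge2$. Let $p,q,D$ be as in Lemma 3 with $q\ge h$, and put $\theta=8D^2/q$. In time $q^{O(q)}$ one can construct $p^D$ trees of height $h$, all with the same number $s$ of leaves, such that the following hold for $\tau=\theta^{h-1}s$.*

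1. *Every branch of the root of each tree has at most $\tau$ leaves.*
2. *No tree with more than $\tau$ leaves embeds in two of the trees.*

*Proof.* Number the letters $0,\dots,q-1$. In $X_f$, replace each occurrence of letter $j$ by $q^{2j}$ entries equal to $q^{-2j}/n_0$. This gives a sequence $W_f$ with sum 1. Its entries are at most $q^{-q}$ and are multiples of $1/\Delta$, where $\Delta=n_0q^{2q-2}\le q^{3q}$. In particular, it has at most $\Delta$ entries.

*Claim 1. If $f\ne f'$, and $(x_i)$ and $(y_i)$ are subsequences of $W_f$ and $W_{f'}$ of equal length, then $\sum_i\sqrt{x_iy_i}\le\theta$.*

If $x_i\ne y_i$, then one is at least $q^2$ times the other, so $\sqrt{x_iy_i}\le(x_i+y_i)/q$. Such terms contribute at most $2/q$.

If $x_i=y_i$, add weight $n_0x_i$ to an edge between the positions of $X_f$ and $X_{f'}$ from which these entries came. The edges join equal letters and do not cross. Each position receives weight at most 1, so the weights form a fractional matching in a bipartite graph. This graph has a matching of size at least the total weight, and that matching is a common subsequence. By Lemma 3, these terms contribute at most $(2D^2+4)/q$. The claim follows from $2D^2+6\le8D^2$.

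We now build the tree $A_f$. Its root has *capacity* $s=\Delta^h$. A vertex of depth less than $h-1$ and capacity $c$ gets one child of capacity $cx$ for each entry $x$ of $W_f$, in order. A vertex of depth $h-1$ and capacity $c$ gets $c$ leaves as children. Here $c$ is a positive multiple of $\Delta$. The capacity of a vertex is the number of leaves below it, and $q^{-q}\le\theta^{h-1}$. This proves property 1.

For an internal vertex $v$ of depth $i$ and capacity $c$, put $\Phi(v)=c\theta^{h-1-i}$. Passing to an internal child with entry $x$ multiplies $\Phi$ by $x/\theta\le1$. At depth $h-1$, the value $\Phi$ equals the degree and is at least $\Delta$. Hence $\Phi(v)\ge\deg(v)$ for every internal $v$.

*Claim 2. Let $f\ne f'$, and let $v,v'$ be internal vertices. If $P\preceq A_f[v]$ and $P\preceq A_{f'}[v']$, then $\ell(P)\le\sqrt{\Phi(v)\Phi(v')}$.*

We use induction on $|P|$. The case $|P|=1$ is clear. Otherwise, since $\Phi$ does not increase downward, we may assume that the root of $P$ is mapped to $v$ and $v'$. If either has depth $h-1$, then $P$ has height 1, and $\ell(P)\le\min(\deg v,\deg v')$ suffices. If not, the branches of the root of $P$ select subsequences $(x_i)$ of $W_f$ and $(y_i)$ of $W_{f'}$. By induction and Claim 1,
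$$\ell(P)\le\sqrt{\Phi(v)\Phi(v')}\;\theta^{-1}\sum_i\sqrt{x_iy_i}\le\sqrt{\Phi(v)\Phi(v')}.$$

Claim 2 at the two roots gives property 2. □

### 3.3 A Robust Reduction to Common Subsequences

Placing the trees of Lemma 4 below a new root would waste a level, so we shall identify their roots instead. A part of a pattern can then be spread over several adjacent trees. We therefore need a reduction to strings that remains sound when each string may miss a small fraction of the candidate subsequence.

We use the following consequence of the theorem of Moshkovitz and Raz [13].

**Proposition 1 ([13]).** *For every constant $\xi>0$, a 3-CNF formula of size $M$ can be transformed in polynomial time into a bipartite multigraph $(V_1,V_2,E)$ of size $M^{1+o(1)}$, label sets $\Sigma_1,\Sigma_2$ of constant size, and maps $\psi_c:\Sigma_1\to\Sigma_2$ for $c\in E$, with the following property. Say that a labeling of the vertices satisfies $c$ if $\psi_c$ sends the label of its first endpoint to that of its second. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most $\xi|E|$ edges.*

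**Lemma 5.** *Fix $0<\kappa\le1$ and an integer $C\ge1$. From a 3-CNF formula of sufficiently large size $M$ one can construct, in time $2^{O(M^\kappa)}$,*

- *a string $X$ of some length $L$ over $2^{O(\log^2M)}$ letters,*
- *a set $E$ of at most $M^2$ "players", and*
- *a nonempty set $\Omega_c\subseteq[L]$ for each player $c$,*

*with the following properties.*

*(a) If the formula is satisfiable, the restrictions of $X$ to the sets $\Omega_c$ have a common subsequence of length at least $M^{-\kappa}L$.*

*(b) Suppose that it is unsatisfiable. Take any string $x_1\cdots x_k$ and nondecreasing maps $g_c:[k]\to[L]$ for $c\in E$. Say that $c$ accepts $i$ if $g_c(i)\in\Omega_c$ and $X[g_c(i)]=x_i$. Call $i$ popular if fewer than $M^{-\kappa}|E|$ players do not accept it. Then*
$$\bigl|\{(c,g_c(i)) : i\text{ is popular and }c\text{ accepts }i\}\bigr|\le M^{-C}L.$$

*Proof.* The players are the edges in Proposition 1, and we check that players with a common endpoint give it the same label. As in the sum-check protocol [11], each round removes one coordinate of the name of a vertex by a random evaluation. The prover's messages are represented by shifts of positions. Shifts at several scales also appear in lower bounds for edit distance [2].

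**Parameters.** Let $m=\lceil8/\kappa\rceil$ and $B=2(m+1)$. Choose a constant $\beta>0$ with $(2B+5)\beta\le2^{-4B(C+5)/\kappa}$. Apply Proposition 1 with $\xi=\beta^{2B+1}$. For large $M$, there are at most $M^2$ edges and at most $M^2$ vertices. Put
$$d=\lceil M^{2/m}\rceil\le2M^{\kappa/4},\qquad K=4dm,\qquad t=\Bigl\lfloor\frac{\kappa\log M}{2B}\Bigr\rfloor,\qquad \eta=M^{-C-5}.$$
For large $M$ we have $((2B+5)\beta)^t\le\eta$.

Name the vertices on each side by distinct elements of $[d]^m$. Choose a prime $Q$ between $M^{C+10}$ and $2M^{C+10}$, and regard $\Sigma_1,\Sigma_2$ as subsets of $\mathbb F_Q=\{0,\dots,Q-1\}$. For a vector $w$ of $d$ integers and $r\in\mathbb F_Q$, let
$$H_r(w)=\sum_{e=1}^d w[e]\,r^{e-1}\bmod Q.$$

**Construction.** A *test* is a tuple $(c^*,\phi_1,\dots,\phi_B)$. Here $c^*\in E$, and each $\phi_b:\mathbb F_Q\to\{0,1\}$ is an affine function over $\mathbb F_2$ of the binary digits of its argument. There are at most $4Q$ such functions. The values of a random one are uniform and pairwise independent.

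The positions of $X$ are the tuples
$$(\alpha,w_1,r_1,\dots,w_m,r_m,z)$$
in lexicographic order. Here $\alpha\in\Sigma_1$, each $w_j$ is a $2\times d$ array with entries in $\{0,\dots,KQ-1\}$, each $r_j$ lies in $\mathbb F_Q$, and $z$ is a list of $t$ tests. The letter at this position is $(r_1,\dots,r_m,z)$. There are $2^{O(\log^2M)}$ letters, and $\log L=O(d\log M+\log^2M)=O(M^\kappa)$.

At each position, a player $c$ computes $m+1$ values for each side of the graph. Let $(u_1,\dots,u_m)$ be its endpoint on that side, and let $w_j$ now denote the row for that side. Start with the label $v_0=\alpha$ on side 1, or $v_0=\psi_c(\alpha)$ on side 2. Compute in $\mathbb F_Q$
$$y_j=w_j[u_j]-v_{j-1},\quad v_j=H_{r_j}(w_j)\quad(1\le j\le m),\qquad y_{m+1}=v_m.\tag{1}$$

Thus the player holds one value $y_j$ in each of $B$ *slots*, indexed by a side and by $j\in[m+1]$. Its *address* in the slot is $u_j$, where $u_{m+1}=1$. A *class* is the set of players with a given address in a given slot. Each slot has at most $d$ classes.

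A player *fails* the test $(c^*,\phi_1,\dots,\phi_B)$ if, in some slot $b$, it is in the class of $c^*$ and its value $y$ has $\phi_b(y)=1$. It fails $z$ if it fails some test in $z$. Let $\Omega_c$ consist of the positions at which $c$ does not fail $z$. This set is nonempty, since all $\phi_b$ may be zero.

**Proof of (a).** Fix a labeling that satisfies all edges. Consider the tuples $(a_1,r_1,\dots,a_m,r_m,z)$ in which the $a_j$ are $2\times d$ arrays with entries in $\{0,\dots,(K-1)Q-1\}$. To each tuple we assign a position for every player.

The player takes $\alpha$ to be the label of its first endpoint, and keeps $r_1,\dots,r_m,z$. On each side, let $F_0(u)$ be the label of the vertex named $u$, or 0 if the name is unused. For all $u\in[d]^m$ define successively
$$w_j[e]=a_j[e]+F_{j-1}(e,u_{j+1},\dots,u_m),\qquad F_j(u_{j+1},\dots,u_m)=H_{r_j}(w_j).$$
The addition is in the integers. The function $F_j$ is well defined because $w_j$ does not depend on $u_1,\dots,u_j$. Each player uses the rows $w_j$ that belong to its endpoints.

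For a fixed player, the shift $w_j-a_j$ depends only on the coordinates before $a_j$. Hence its map from tuples to positions is strictly increasing. All players see the same letter for a given tuple.

By induction, $v_j=F_j(u_{j+1},\dots,u_m)$. So (1) gives $y_j=a_j[u_j]\bmod Q$ for $j\le m$, and $y_{m+1}$ does not depend on $u$. The values are therefore constant on every class. A random test is failed by nobody with probability $2^{-B}$.

The tuples for which nobody fails $z$ give a common subsequence. For large $M$, its length is
$$\frac{L}{|\Sigma_1|}\Bigl(1-\frac1K\Bigr)^{2dm}2^{-Bt}\ge\frac{LM^{-\kappa/2}}{2|\Sigma_1|}\ge M^{-\kappa}L.$$

**Proof of (b).** We first consider a single choice of values.

*Claim. Suppose that all players evaluate (1) with the same $r_1,\dots,r_m$, but each with its own $\alpha,w_1,\dots,w_m$. Suppose also that, for each $j$, rows of the players' arrays $w_j$ that differ modulo $Q$ have different values of $H_{r_j}$. Then at most an $\eta$ fraction of the lists $z$ are failed by fewer than $M^{-\kappa}|E|$ players.*

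Consider two players with a common endpoint and the same $y_1,\dots,y_{m+1}$ on that side. They have the same $v_m$. Equality of $v_j$ implies equality of $w_j$ modulo $Q$, and then equality of $v_{j-1}=w_j[u_j]-y_j$. So they have the same label $v_0$.

Call a value *heavy* in a class if at least a $\beta^2$ fraction of the class holds it in that slot, and *light* otherwise. Let $E'$ be the set of players all of whose values are heavy. The players of $E'$ at a given vertex have at most $\beta^{-2(m+1)}=\beta^{-B}$ different vectors $(y_1,\dots,y_{m+1})$. Hence they use at most $\beta^{-B}$ labels for that vertex. Choosing one of these labels at random for each vertex satisfies each edge of $E'$ with probability at least $\beta^{2B}$. Therefore $|E'|\le\xi\beta^{-2B}|E|=\beta|E|$.

Call a class *spread* if it has at least $\beta|E|/d$ members and at least a $\beta$ fraction of them hold light values. In each slot, at most $\beta|E|$ players lie in classes that violate the first condition. At most $\beta|E|$ players hold light values in classes that violate the second. Together with the bound on $E'$, this shows that at most $(2B+1)\beta|E|$ players lie in no spread class.

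Now take a random test, and suppose that $c^*$ lies in a spread class of slot $b$. Let $\mu\ge\beta$ be the fraction of this class holding light values. The fraction holding a light value $y$ with $\phi_b(y)=1$ has mean $\mu/2$ and variance at most $\beta^2\mu/4$. By Chebyshev's inequality, it is below $\mu/4$ with probability at most $4\beta^2/\mu\le4\beta$.

So, except with probability $(2B+5)\beta$, a random test is failed by at least $\beta^2|E|/(4d)$ players. This is at least $M^{-\kappa}|E|$ for large $M$. The $t$ tests in a random list are independent, which proves the claim.

We now count positions. Write $r_{m+1}=z$. For $j\in[m+1]$, the *$j$-prefix* of a position is its part before $r_j$. Let $N_j$ be the number of $j$-prefixes. The *$j$-state* of an index $i$ is the tuple of the $j$-prefixes of all $g_c(i)$. Since every $g_c$ is nondecreasing, at most $|E|N_j$ different $j$-states occur.

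For each $j$-state and each player $c$, we declare at most an $\eta$ fraction of the values of $r_j$ to be *bad*.

- Let $j\le m$. A value $r$ is bad if two rows of the arrays $w_j$ in the state differ modulo $Q$ but have the same $H_r$. There are at most $2|E|^2d\le M^5\le\eta Q$ such values.
- Let $j=m+1$. The state determines all earlier states and the coordinates $r_1,\dots,r_m$ of player $c$. If one of these coordinates is bad for its state, we declare no list bad. Otherwise, evaluate (1) for all players with their own $\alpha,w_1,\dots,w_m$ and with the $r_1,\dots,r_m$ of $c$. A list $z$ is bad if fewer than $M^{-\kappa}|E|$ players then fail it. The claim bounds the fraction of bad lists.

Suppose that $c$ accepts a popular index $i$, and that none of $r_1,\dots,r_m$ in $g_c(i)$ is bad. All players that accept $i$ see the same letter $(r_1,\dots,r_m,z)$. Their actual values are thus the values computed in the second item, and they do not fail $z$. Since $i$ is popular, $z$ is bad.

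Consequently, in every pair $(c,g_c(i))$ counted in (b), some coordinate $r_j$ is bad for $c$ and the $j$-state of $i$. A $j$-state and a player account for at most $\eta L/N_j$ such positions. For large $M$, the number of pairs is at most
$$\sum_{j=1}^{m+1}|E|N_j\cdot|E|\cdot\frac{\eta L}{N_j}\le(m+1)M^4\eta L\le M^{-C}L.\qquad\square$$

### 3.4 Trees of Fixed Height

**Theorem 2.** *Fix $h\ge2$ and $0<\varepsilon<1$. Unless NP ⊆ SUBEXP, MTS on trees of height $h$ has no polynomial time algorithm with ratio $(\log n)^{h-1-\varepsilon}$, even for $\sigma=1$ and one edge label.*

*Proof.* Fix $0<\gamma<1$. Given a 3-CNF formula of large size $M$, apply Lemma 5 with $\kappa=\gamma\varepsilon/3$ and $C=h$. Choose a prime $p$ between $M^{\gamma/2}$ and $2M^{\gamma/2}$. Choose $D=O(\log M)$ such that $p^D$ is at least the number of letters of $X$.

Lemma 4 gives a different tree $A_a$ for each letter $a$, with $\theta=M^{-\gamma+o(1)}$. In particular, $M^{-h}s\le\tau$.

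For each player $c$, take a copy of $A_{X[\omega]}$ for every $\omega\in\Omega_c$, in order, and identify the roots of these copies. Call the resulting tree $T_c$. Let $\mathcal D=\{T_c:c\in E\}$ and $\sigma=1$. All these trees have height $h$. The construction takes time $2^{O(M^\gamma\log M)}$, so $\log n=O(M^\gamma\log M)$.

If the formula is satisfiable, apply the same construction to the subsequence in Lemma 5(a). This gives
$$\mathrm{opt}\ge M^{-\kappa}Ls.\tag{2}$$

Suppose that the formula is unsatisfiable. Fix root-preserving embeddings of a tree $P$, with $|P|\ge2$, in all $T_c$. Each branch of the root of $P$ has at most $\tau$ leaves. Divide these branches, from left to right, into groups $1,\dots,k$ with more than $\tau$ and at most $2\tau$ leaves each, and a remainder with at most $\tau$ leaves.

Group $i$, together with the root, embeds in at most one $A_a$. Let $x_i$ be that letter $a$, or any letter if there is none. Let $g_c(i)\in\Omega_c$ be the position of the copy in $T_c$ that receives the first branch of group $i$. The maps $g_c$ are nondecreasing.

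Say that $c$ *splits* a group if the branches of the group are sent into more than one copy. If $c$ does not split group $i$, then $c$ accepts $i$. If $c$ splits group $i<k$, then $g_c(i+1)>g_c(i)$. Each player therefore splits at most $L$ groups. It follows that at most $M^\kappa L$ groups are split by $M^{-\kappa}|E|$ or more players.

Every other group $i$ is popular, and lies wholly in the copy at position $g_c(i)$ for some accepting player $c$. Charge the group to the pair $(c,g_c(i))$. The groups charged to one pair have at most $s$ leaves in total. By Lemma 5(b), at most $M^{-h}L$ pairs are charged. Hence
$$\ell(P)\le2\tau M^\kappa L+M^{-h}Ls+\tau\le4\tau M^\kappa L.$$
Since $|P|\le(h+1)\ell(P)$, we obtain
$$\mathrm{opt}\le4(h+1)M^\kappa L\,\theta^{h-1}s.\tag{3}$$

The quotient of the bounds (2) and (3) is $M^{\gamma(h-1-2\varepsilon/3)-o(1)}$, whereas $(\log n)^{h-1-\varepsilon}\le M^{\gamma(h-1-\varepsilon)+o(1)}$. An algorithm with the stated ratio would thus decide 3-SAT in time $2^{O(M^\gamma\log M)}$. As $\gamma$ is arbitrary, this implies NP ⊆ SUBEXP. □

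## 4 Finding Large Frequent Tag Tree Patterns

### 4.1 The Approximation Algorithms

Both algorithms search a list of trees that depends on the input only through $n$.

**Algorithm for approximating MTS**
**Input:** A set $\mathcal D$ of trees and a threshold $\sigma$.
**Output:** A $\sigma$-frequent tag tree pattern.

1. Generate the candidate trees specified below.
2. For each candidate $R$, form $R^+$ by adding a new root whose only branch is $R$. Use Lemma 1 to test the frequency of the patterns of shapes $R$ and $R^+$ whose edges are all variables. Skip the one-vertex shape.
3. Return a largest $\sigma$-frequent pattern found.

For trees of height at most $h$, the candidates are the uniform trees $U(d_1,\dots,d_g)$ with $0\le g\le h$ and $d_1\cdots d_g\le n$.

For arbitrary trees we use nested caterpillars. Gawrychowski and Łopuszański [6] used such trees, and a count related to Lemma 7 below, in lower bounds for unordered universal trees.

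**Definition 2.** A *name* $\nu$, its tree $R(\nu)$ and its *weight* $w(\nu)$ are defined recursively.

1. Every integer $a\ge1$ is a name of weight $a$. Its tree is the downward path with $a$ vertices.
2. Let $\nu$ be a name, let $D,k\ge1$, and let $o\in\{\text{left},\text{right}\}$, with $o=\text{left}$ if $k=1$. Then $(D,k,o,\nu)$ is a name. Its tree consists of a downward path with $\lfloor k/2\rfloor+1$ vertices and attached copies of $R(\nu)$. The last path vertex has $D+1$ copies as branches. Every other path vertex has $\lceil D/2\rceil$ copies as branches on side $o$ of the path. The weight is $f(D,k)\,w(\nu)$, where
$$f(D,k)=D+1+\lceil D/2\rceil\lfloor k/2\rfloor.$$

Different names may have the same tree. The path in item 2 has fewer than $f(D,k)$ vertices, so induction gives $w(\nu)\le|R(\nu)|\le2w(\nu)-1$. The candidates for arbitrary trees are all $R(\nu)$ with $w(\nu)\le n$.

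### 4.2 Correctness of the Algorithms

Both lists contain the one-vertex tree. So the pattern consisting of one variable is tested, and it is always frequent.

Let $P^*$ be the shape of an optimal pattern. If $R\preceq P^*$, then $R\sqsubseteq P^*$ or $R^+\sqsubseteq P^*$. By transitivity, the size $x$ of the output satisfies
$$x\ge|R|\quad\text{for every candidate }R\preceq P^*.\tag{4}$$
We show that many candidates embed in $P^*$ and that few candidates are small. Pach, Solymosi and Tardos [14] use a count of this kind in their Ramsey theory for trees.

**Lemma 6.** *For every $x\ge1$, at most $25x^3$ names have weight at most $x$.*

*Proof.* Let $\zeta$ be the Riemann zeta function. We sum $f(D,k)^{-3}$ over all allowed triples $(D,k,o)$. The triples with $k=1$ contribute $\zeta(3)-1<0.203$.

For $k\ge2$, put $e=\lceil D/2\rceil$ and $i=\lfloor k/2\rfloor$. Each pair $(e,i)$ comes from eight triples, and $f(D,k)\ge e(i+2)$. These triples contribute at most $8\zeta(3)(\zeta(3)-9/8)<0.742$.

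The total is below $0.95$. Summing over the depth of nesting gives
$$\sum_\nu w(\nu)^{-3}\le\zeta(3)\sum_{j\ge0}0.95^j<25.$$
Each name of weight at most $x$ contributes at least $x^{-3}$ to this sum. □

**Lemma 7.** *For every tree $P$, at least $|P|$ names $\nu$ satisfy $R(\nu)\preceq P$.*

*Proof.* We define recursively when a name *occurs* in a tree. An integer $a$ occurs if the tree has a downward path with $a$ vertices.

A vertex is a *$(D,\nu)$-fork* if $\nu$ occurs in at least $D+1$ of its branches. A *$(D,\nu)$-chain* is a sequence of such forks, each a proper descendant of the previous one. At each fork of a chain except the last, at least $D$ of these branches avoid the next fork. So at least $\lceil D/2\rceil$ of them lie on one side of the branch that contains the next fork. Assign that side to the fork, choosing left if both sides qualify.

The name $(D,k,o,\nu)$ occurs if there is a $(D,\nu)$-chain of $k$ forks in which at least $\lfloor k/2\rfloor$ of the first $k-1$ have side $o$. Every chain of $k$ forks gives such an occurrence for some allowed $o$.

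If a name occurs, its tree embeds. Indeed, map the path to $\lfloor k/2\rfloor$ forks of side $o$ followed by the last fork, and embed the copies of $R(\nu)$ inductively. Let $F(P)$ be the set of names that occur in $P$. It is finite by Lemma 6. We prove $|F(P)|\ge|P|$ by induction.

Let $P_1,\dots,P_b$ be the branches of the root, where $b\ge0$. The set $F'=\bigcup_iF(P_i)$ is contained in $F(P)$. We find further names of two kinds.

First, the number of vertices on a longest downward path of $P$ is a name in $F(P)\setminus F'$.

Second, suppose that $\nu\in F'$ occurs in exactly $j_\nu$ branches. For each $D=1,\dots,j_\nu-1$, the root is a $(D,\nu)$-fork. A longest $(D,\nu)$-chain of $P$ is therefore longer than every such chain in a branch. It gives a name $(D,k,o,\nu)\in F(P)\setminus F'$.

All these names are different, so
$$|F(P)|\ge|F'|+1+\sum_{\nu\in F'}(j_\nu-1)=1+\sum_i|F(P_i)|\ge|P|.\qquad\square$$

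**Theorem 3.** *There is a polynomial time algorithm for MTS that returns a $\sigma$-frequent pattern with at least $\mathrm{opt}^{1/3}/3$ vertices. In particular, it has ratio $3n^{2/3}$.*

*Proof.* By Lemma 6 there are $O(n^3)$ names of weight at most $n$, and their trees have fewer than $2n$ vertices. They can be generated in order of weight, so the algorithm runs in polynomial time.

By Lemma 7, at least opt names satisfy $R(\nu)\preceq P^*$. Their weights are at most $|P^*|\le n$, so their trees are candidates. By (4), their weights are at most the output size $x$. Lemma 6 gives $\mathrm{opt}\le25x^3$. □

For fixed height the count is exact. Let $S(P)$ be the set of sequences $(d_1,\dots,d_g)$, including the empty one, for which $U(d_1,\dots,d_g)$ has an embedding in $P$ that sends the root to the root and children to children.

**Lemma 8.** *$|S(P)|=|P|$ for every tree $P$.*

*Proof.* Let $P_1,\dots,P_b$ be the branches of the root. A nonempty sequence $(d_1,d_2,\dots,d_g)$ lies in $S(P)$ exactly when $(d_2,\dots,d_g)$ lies in at least $d_1$ of the sets $S(P_i)$. A sequence that lies in exactly $j$ of these sets thus has exactly $j$ such extensions in $S(P)$. Hence $|S(P)|=1+\sum_i|S(P_i)|$, and induction applies. □

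**Theorem 4.** *For every fixed $h\ge2$, MTS on trees of height at most $h$ has a polynomial time algorithm with ratio $(h+1)(1+\ln n)^{h-1}$.*

*Proof.* For $g\ge1$, the number of sequences of $g$ positive integers with product at most $x$ is at most
$$\sum_{d_1,\dots,d_{g-1}\le x}\frac{x}{d_1\cdots d_{g-1}}\le x(1+\ln x)^{g-1}.$$
So there are polynomially many candidates, each with at most $(h+1)n$ vertices.

Now let $x$ be the output size. Every sequence in $S(P^*)$ has length at most $h$ and defines a candidate. By (4), its product is at most $x$. Lemma 8 gives
$$\mathrm{opt}=|S(P^*)|\le1+hx(1+\ln x)^{h-1}\le(h+1)(1+\ln n)^{h-1}x.\qquad\square$$

## 5 Conclusions

We have strengthened the NP-completeness theorem of [12] to inapproximability within a polynomial factor, assuming P ≠ NP. For every fixed height $h\ge2$, we have shown that the optimal exponent of $\log n$ in the approximation ratio is $h-1$, assuming NP ⊄ SUBEXP.

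Two questions remain open. One is the exact exponent of $n$ for arbitrary trees, which lies between $1/12$ and $2/3$ if P ≠ NP. The other is whether Theorem 2 holds under P ≠ NP alone.

## References

1. T. Akutsu and M. M. Halldórsson. On the approximation of largest common subtrees and largest common point sets. *Theoretical Computer Science*, 233:33–50, 2000.
2. A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *Proc. FOCS*, 2010.
3. A. Bhangale, D. Chakraborty, and R. Kumar. Hardness of approximation of (multi-)LCS over small alphabet. arXiv:2006.13449, 2020.
4. B. Bukh, V. Guruswami, and J. Håstad. An improved bound on the fraction of correctable deletions. *IEEE Trans. Information Theory*, 63, 2017.
5. B. Bukh and J. Ma. Longest common subsequences in sets of words. *SIAM J. Discrete Mathematics*, 28, 2014.
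6. P. Gawrychowski and J. Łopuszański. Better labeling schemes for nearest common ancestors through minor-universal trees. arXiv:1707.06011, 2017.
7. T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Computing*, 24:1122–1139, 1995.
8. B. Kimelfeld and P. G. Kolaitis. The complexity of mining maximal frequent subgraphs. *ACM Trans. Database Systems*, 39(4), 2014.
9. K. Komoto, K. Kurita, and H. Ono. The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436, 2026.
10. V. I. Levenshtein. Binary codes capable of correcting deletions, insertions, and reversals. *Soviet Physics Doklady*, 10:707–710, 1966.
11. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39:859–868, 1992.
12. T. Miyahara, Y. Suzuki, T. Shoudai, T. Uchida, K. Takahashi, and H. Ueda. Discovery of frequent tag tree patterns in semistructured Web documents. *Proc. PAKDD*, 2002.
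13. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), Article 29, 2010.
14. J. Pach, J. Solymosi, and G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica*, 32, 2012.
15. Y. Suzuki, R. Akanuma, T. Shoudai, T. Miyahara, and T. Uchida. Polynomial time inductive inference of ordered tree patterns with internal structured variables from positive data. *Proc. COLT*, 2002.
16. Y. Suzuki, T. Miyahara, T. Shoudai, T. Uchida, S. Matsumoto, and T. Kuboyama. Enumeration of maximally frequent ordered tree patterns with height-constrained variables for trees. *IPSJ Trans. Mathematical Modeling and Its Applications*, 12(3):78–88, 2019.
17. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
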